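# A COMPUTATIONAL BARRIER TO MINIMAX OPTIMAL REWARD-FREE REINFORCEMENT LEARNING IN LINEAR MDPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study whether reward-free exploration in linear Markov decision processes (MDPs) can be both computationally efficient and minimax optimal. Assuming that local pseudorandom generators with polynomial stretch exist, we show that it cannot, under two standard success criteria. Consider horizon $H$, polynomial dimension $d\ge H^5$, polynomially many actions and small inverse-polynomial accuracy $\epsilon$. If the reward is fixed in advance but hidden during exploration, the best sample complexity attainable in polynomial time is $\widetilde\Theta(dH^4/\epsilon^2)$, whereas $\widetilde O(dH^{7/2}/\epsilon^2)$ episodes suffice with unlimited computation. If one dataset must serve all linear rewards of total at most $H$, the two rates are $\widetilde\Theta(d^2H^4/\epsilon^2)$ and $\widetilde O(d^2H^{7/2}/\epsilon^2)$. The lower bound encrypts the identity of the low-variance actions and uses the reward as the key. The upper bounds are unconditional. They rely on a regression whose weights depend on the next state, and on a potential lemma for that regression.

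## 1 INTRODUCTION

In reward-free exploration (RFE), an agent collects its data before it is told what to optimize (Jin et al., 2020a). In tabular MDPs, polynomial-time algorithms attain the minimax rates for this problem (Ménard et al., 2021; Li et al., 2023). Polynomial time is also enough for minimax rates in linear MDPs when the reward is known (He et al., 2023).

For RFE in linear MDPs, Hu et al. (2023) gave the efficient algorithm LSVI-RFE, with a bound of $\widetilde O(d^2H^4/\epsilon^2)$ episodes, and a lower bound of $\Omega(d^2H^3/\epsilon^2)$. They attributed the missing factor to the difficulty of estimating the variance of a value function whose reward is unknown. They noted that the remedy used in linear mixture MDPs is an inefficient search over candidate value functions, and they asked whether an efficient minimax optimal algorithm exists.

Efficiency here means time polynomial in $d$, $H$, $1/\epsilon$ and the number of actions $A$. The instances behind their lower bound have $A=2^{d-1}$, so on those instances "efficient" permits exponential time. We therefore keep $A$ as a parameter and ask:

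*With polynomially many actions, does a polynomial-time explorer need more episodes than an unrestricted one?*

We show that it does, by a factor of at least $\widetilde\Omega(\sqrt H)$. Our contributions are as follows.

- We prove that polynomial-time exploration needs $\Omega(dH^4/\epsilon^2)$ episodes for one hidden reward, and $\Omega(d^2H^4/\epsilon^2)$ for all rewards of bounded total. These bounds assume local pseudorandom generators. They hold even if the planner has unlimited time.
- We give an algorithm, TILT-RFE, that replaces $H^4$ by $H^{7/2}$ in both rates. It searches an exponentially large class of weight functions.
- We show that the same algorithm without this search runs in polynomial time and matches both lower bounds up to logarithms, for small $\epsilon$.

**Notations** We write $\|x\|_\Lambda^2=x^\top\Lambda x$ and $[n]=\{1,\dots,n\}$. Projection onto $[0,1]$ is denoted by $\operatorname{clip}$. A tilde hides logarithmic factors.

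## 2 RELATED WORKS

**Reward-Free Exploration in Tabular MDPs** Jin et al. (2020a) and Ménard et al. (2021) study success for all rewards at once. Li et al. (2023) study a reward fixed in advance, which is also called reward-agnostic exploration. Ridel & Cohen (2026) study both. The horizon factor is $H^3$ in both cases.

**RFE with Linear Function Approximation** Table 1 lists the main earlier bounds. Bounding only the total reward allows sparse rewards, and this normalization is used by Zhang et al. (2023) for linear mixture MDPs. Our algorithm starts from the covering procedure of Wagenmaker et al. (2022). Our potential lemma extends the elliptical potential lemma (Abbasi-Yadkori et al., 2011). Replacing a factor $d$ by $\log A$ through independent samples goes back to Auer (2002). Outcome-dependent weights also appear in multiple importance sampling (Veach & Guibas, 1995).

**Computational Lower Bounds** Hardness is known for linear value functions (Kane et al., 2023) and for block MDPs (Golowich et al., 2024; Rohatgi & Foster, 2025). Those results rule out efficient learning altogether. Linear MDPs are efficiently learnable, and our result concerns the rate. We borrow three ideas:

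- decoding a local generator by a maximum of linear functions (Daniely & Vardi, 2021);
- obtaining unique paths from directions in convex position (Hesse, 2003);
- testing many transition parameters through the choice of reward (Jin et al., 2020a).

Table 1: Leading terms. Earlier work assumes per-step rewards in $[0,1]$. Guarantees (F) and (U) are defined in Section 3. Our rows assume $A=\operatorname{poly}(d)$.

| Setting | Result | Efficient | Episodes |
|---|---|---|---|
| Earlier work | Wang et al. (2020) | Yes | $\widetilde O(d^3H^6/\epsilon^2)$ |
| | Wagenmaker et al. (2022) | Yes | $\widetilde O(d^2H^5/\epsilon^2)$ |
| | Hu et al. (2023) | Yes | $\widetilde O(d^2H^4/\epsilon^2)$ |
| (F) | Theorem 4.1 | No | $\widetilde O(dH^{7/2}/\epsilon^2)$ |
| | Theorems 4.1 and 6.1 | Yes | $\widetilde\Theta(dH^4/\epsilon^2)$ |
| (U) | Theorem 4.1 | No | $\widetilde O(d^2H^{7/2}/\epsilon^2)$ |
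| | Theorems 4.1 and 6.1 | Yes | $\widetilde\Theta(d^2H^4/\epsilon^2)$ |

## 3 PRELIMINARIES

We consider episodic MDPs with a countable state space, $A$ actions, horizon $H$ and a fixed initial state $s_1$. The optimal values for a reward $r$ are $V_h^*$ and $Q_h^*$. A policy is $\epsilon$-optimal if its expected return is at least $V_1^*(s_1)-\epsilon$.

**Definition 3.1 (Linear MDP; Jin et al., 2020b).** There are a known map $\phi$ with $\|\phi(s,a)\|_2\le1$ and unknown vectors $\mu_h(s')\in\mathbb R^d$ such that
$$\mathbb P_h(s'\mid s,a)=\langle\phi(s,a),\mu_h(s')\rangle,\qquad \Big\|\sum_{s'}|\mu_h(s')|\Big\|_2\le\sqrt d,$$
with absolute values taken coordinatewise. Rewards have the form $r_h=\langle\phi,\theta_h\rangle\ge0$.

**Reward-Free Exploration** The explorer runs at most $K$ episodes without seeing the reward. The planner then receives the data and the reward, and returns a policy. We consider two guarantees.

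- **(F) Fixed reward.** For every MDP and every reward with $r_h\in[0,1]$ and $\|\theta_h\|_2\le\sqrt d$, the returned policy is $\epsilon$-optimal with probability at least $2/3$. The analysis of Hu et al. (2023, Section 5) also treats the reward as fixed.
- **(U) Uniform over rewards.** For every MDP, with probability at least $2/3$, the returned policy is $\epsilon$-optimal simultaneously for all rewards with $\|\theta_h\|_2\le H\sqrt d$ whose sum along every trajectory, from any state and step, is at most $H$.

An algorithm is *efficient* if, given an oracle for $\phi$, it runs in time polynomial in $d,H,A,1/\epsilon$ and the encoding length of a state.

Our lower bound uses the main assumption of Daniely & Vardi (2021), which concerns the generator of Goldreich (2000).

**Assumption 3.2 (Local pseudorandom generators).** For every constant $s>1$ there are a constant $k$ and a predicate $\chi:\{0,1\}^k\to\{0,1\}$ with the following property. Draw a uniform seed $\kappa\in\{0,1\}^N$ and $N^s$ independent uniform ordered $k$-tuples $e_i$ of distinct indices. For large $N$, no probabilistic polynomial-time algorithm distinguishes $(e_i,\chi(\kappa_{e_i}))_i$ from $(e_i,b_i)_i$, where the $b_i$ are independent uniform bits, with advantage above $1/3$.

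## 4 ALGORITHM AND MAIN RESULTS

For the upper bounds we divide rewards by $H$, so values lie in $[0,1]$. We suppress the step $h$ when it is clear. For a feature $x=\phi(s,a)$, let $\mathbb P_x$ be its next-state law. Then $\mathbb P_xf=x^\top\mu f$, where $\mu f=\sum_{s'}\mu(s')f(s')$. Given a budget $n$, set
$$\gamma=\tfrac1{50},\qquad \eta=n^{-\gamma},\qquad L=\lceil n^{5\gamma}\rceil,\qquad B=\lfloor n/L\rfloor,\qquad R=3\sqrt H.$$

### 4.1 Exploration Phase

**Weights That Depend on the Next State** We attach a positive *function* $\omega_i$ to each transition $(x_i,s_i')$, chosen before $s_i'$ is seen. The estimator is
$$\widehat M(s')=\eta I+\sum_i\omega_i(s')x_ix_i^\top,\qquad \widehat\mu f=\sum_i\omega_i(s_i')\,\widehat M(s_i')^{-1}x_i\,f(s_i').\tag{1}$$
Apart from the ridge term, it is unbiased for every choice of weights. A sample can therefore receive extra weight on the next states that are rare under its own action, where it is most informative.

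Let $\mathcal V$ consist of the functions $s\mapsto\max_a\operatorname{clip}\,q_{\theta,w,u}(\phi(s,a))$, where
$$q_{\theta,w,u}(x)=x^\top\theta+x^\top w+(1-x^\top u)\operatorname{clip}(x^\top w)$$
and the three parameters have norm at most $n^2$. Put $\mathcal F=\mathcal V-\mathcal V$. The weight class $\mathcal T$ is a $\frac12$-net, in the supremum norm, chosen from
$$\{\tfrac32+f^2/\sigma:\ f\in\mathcal F,\ H^{-1/2}\le\sigma\le2\}.$$
Its members take values in $[1,R]$, and $\log|\mathcal T|=O(d\log n)$. The *plain version* of the algorithm uses $\mathcal T=\{1\}$ instead.

**Exploration Bonus** An *extended policy* is a policy together with a rule that assigns a weight $\omega\in\mathcal T$ to each feature at each step. Line 1 of Algorithm 1 provides a matrix $\Lambda_0$. Write $|x|_0=\|x\|_{\Lambda_0^{-1}}$, and call $x$ a *core* feature if $|x|_0^2\le1/(BR)$.

Let $\mathbb E_i$ be the expectation over $(x,\omega)$ under the $i$-th extended policy, with non-core features contributing zero. Define
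$$\begin{aligned}
C_j&=\Lambda_0+B\sum_{i<j}\mathbb E_i[xx^\top],&
M_j(s')&=\Lambda_0+B\sum_{i<j}\mathbb E_i[\omega(s')xx^\top],\\
S_j(s')&=B\sum_{i<j}\mathbb E_i[\omega(s')^2\,\mathbb P_x(s')\,xx^\top],&
\Gamma_j(f)&=\sum_{s'}f(s')M_j(s')^{-1}S_j(s')M_j(s')^{-1}.
\end{aligned}\tag{2}$$
The matrix $\Gamma_j(f^2)$ predicts the second moment of the error in $\widehat\mu f$. On the core, define the gain and the bonus by
$$G_j(x,\omega)=\tfrac12x^\top\Gamma_j(\omega)x+(11-\mathbb P_x\omega^2)\|x\|_{C_j^{-1}}^2,\qquad b_j(x)=\max_{\omega\in\mathcal T}G_j(x,\omega).\tag{3}$$
Both are zero off the core.

**Algorithm 1** TILT-RFE: Exploration Phase

1. For each step, collect *base* transitions by Lemma C.1 with $N=n^{1-\gamma}$. Give them the constant weight $\eta$, and set $\Lambda_0=\eta(I+\sum_ix_ix_i^\top)$. Do not read their next states until Line 5.
2. For $j=1,\dots,L$, use fresh episodes to find an extended policy that nearly maximizes $\sum_h\mathbb E\,G_{j,h}$, together with an estimate $v_j$ of the maximum (Lemma A.3).
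3. Choose $j^*\in\arg\min_jv_j$.
4. Run each extended policy $j<j^*$ for $B$ fresh episodes. Keep the transitions with core features, along with their weights. These are the *main* transitions.
5. Return the estimators (1), formed from the base and main transitions.

### 4.2 Planning Phase

The estimator (1) is not exact on constant functions. The last term of $q_{\theta,w,u}$ corrects for this by centering the regression target.

**Algorithm 2** TILT-RFE: Planning Phase

1. Set $\widehat V_{H+1}=0$.
2. For $h=H,\dots,1$, set $w=\widehat\mu_h\widehat V_{h+1}$ and $u=\widehat\mu_h1$. Then set $\widehat Q_h=\operatorname{clip}\,q_{\theta_h,w,u}(\phi)$ and $\widehat V_h=\max_a\widehat Q_h$.
3. Return the greedy policy.

### 4.3 Main Results

**Theorem 4.1 (Upper bound).** *Let $\lambda=\log(3A)$ under (F), and $\lambda=d$ under (U). TILT-RFE meets the guarantee with*
$$\widetilde O\big(d\lambda H^{7/2}/\epsilon^2\big)+\operatorname{poly}(d,H,\lambda)$$
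*episodes. Its plain version is efficient and meets the guarantee with $\widetilde O(d\lambda H^4/\epsilon^2)+\operatorname{poly}(d,H,\lambda)$ episodes.*

**Remark 4.2.** Under (U) the bound does not involve $A$, and the reward class includes that of (F). Theorem 4.1 therefore also improves the leading term of Hu et al. (2023) by $\sqrt H$, at the cost of efficiency.

## 5 MECHANISM

We outline the proof of Theorem 4.1. The full argument is in Appendix A.

**Step 1: Bound the Bonus** The gain $G_j$ is paid for by a decrease of
$$\sum_{s'}\operatorname{tr}\big(M_j(s')^{-1}S_j(s')\big)-22\log\det C_j.$$
This potential can fall by only $\widetilde O(d)$. Hence every policy has expected total bonus $\widetilde O(dH/n)$ at round $j^*$.

**Step 2: Bound the Variance** Let $f=V^*_{h+1}-\mathbb P_xV^*_{h+1}$ and $\sigma(x)^2=\mathbb P_xf^2+1/H$. Some weight $\omega\ge f^2/\sigma(x)$ satisfies $\mathbb P_x\omega^2\le10$. Thus the estimate of $\mathbb P_xf$ has variance $O(\sigma(x)b_{j^*}(x))$.

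**Step 3: Concentrate** Line 4 is nonadaptive, so Bernstein's inequality applies. Under (F) the leading term needs a union bound only over actions. Under (U) it needs one over features and value functions.

**Step 4: Bound the Sub-optimality Gap** Every policy satisfies $\sum_h\mathbb E\,\sigma(x_h)\le\sqrt{2H}$. By Cauchy–Schwarz, the normalized error is $\widetilde O(\sqrt{d\lambda H^{3/2}/n})$.

## 6 LOWER BOUND AND SUB-OPTIMALITY GAP

**Theorem 6.1 (Computational lower bound).** *Suppose Assumption 3.2 holds. For every constant $c\ge5$ there is $c_0>0$ with the following property. Let $d(H)\in[H^5,H^c]$ and $\epsilon(H)\in[H^{-c},c_0H]$ be computable in time $\operatorname{poly}(H)$. Consider any algorithm with an efficient explorer and an arbitrary planner. For all large $H$, on linear MDPs with at most $d$ actions, it needs*
$$K>c_0\,dH^4/\epsilon^2\ \text{ to meet (F)},\qquad K>c_0\,d^2H^4/\epsilon^2\ \text{ to meet (U)}.$$

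*Proof Sketch.* The agent walks through a layered graph. The reward favors one secret path, which cannot be rejoined once it is left. At each node the agent may draw a ticket, and only tickets drawn on the path can win. A good policy requires estimating small biases in the winning probabilities.

Tickets win with probability $\Theta(1/H)$ under the path's own direction, and with constant probability under a typical other direction. The own direction is therefore $\Theta(H)$ times more informative.

Whether a ticket wins is encrypted, and the reward supplies the key. An efficient explorer can find neither the path nor its direction, so nearly all of its useful samples have high variance. Appendix B gives the proof. □

**Corollary 6.2.** *Under Assumption 3.2, no efficient algorithm is minimax optimal up to logarithmic factors for all $(d,H,A,\epsilon)$, under either (F) or (U).*

*Proof.* Take $d=H^5$, $A\le d$ and $\epsilon=H^{-c}$, with $c$ large enough that the leading terms in Theorem 4.1 dominate. Compare Theorems 4.1 and 6.1. □

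### 6.1 Scope of the Gap

Theorem 6.1 is conditional and requires $d\ge H^5$. It gives no gap when one demands uniformity and also restricts rewards to $[0,1]$ per step. For that combination, the tabular lower bound of Ridel & Cohen (2026) is already of order $d^2H^3/\epsilon^2$, which exceeds our bound for (F). We also do not prove that $7/2$ is the best exponent for unrestricted algorithms.

## 7 CONCLUSION

Under a standard cryptographic assumption, we have determined the polynomial-time sample complexity of two reward-free problems in linear MDPs, for large dimension and small $\epsilon$. In both, the horizon factor is $H^4$, and it exceeds the minimax rate by a power of $H$. The obstruction lies in exploration: identifying the low-variance actions before the reward arrives can require breaking a pseudorandom generator.

# Supplementary Materials

## A PROOF OF UPPER BOUND (THEOREM 4.1)

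### A.1 Notations and Preliminaries

The notation $O_*(\cdot)$ hides factors polynomial in $d,H,\lambda,\log n$. We take $n\ge(2dH\lambda)^C$ for a large absolute constant $C$, so each such factor is at most $n^{\gamma/4}$. A quantity is *negligible* if it is $O_*(n^{-1/2-\gamma/2})$. Hidden constants are chosen so that all failure probabilities below sum to less than $1/3$.

Let $\nu_h(s')=\|\mu_h(s')\|_1$. Then $\mathbb P_x\le\nu_h$ pointwise, and $\nu_h$ has mass at most $d$. Under every policy, the law of $s_h$ is at most $\nu_{h-1}$, where $\nu_0$ is the point mass at $s_1$.

Line 1 uses $O_*(n^{1-\gamma})\le n$ episodes. Off the core, $|x|_0\le\sqrt{BR}\,|x|_0^2$. Lemma C.1 therefore gives
$$\sup_\pi\mathbb E_\pi|x|_0^2\le n^{-1+2\gamma},\qquad \sup_\pi\mathbb E_\pi\big[|x|_0\mathbf 1\{x\notin\text{core}\}\big]\text{ is negligible}.\tag{4}$$

Since $x^\top\mu1=1$ for every feature, $\mathcal V$ contains all constants in $[0,1]$. It also contains every $V_h^*$ and every $\widehat V_h$. Its elements are $O(n^2)$-Lipschitz in $3d$ parameters. Thus $\mathcal F$ has nets of log-size $O(d\log n)$ at any fixed inverse-polynomial accuracy.

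Fix $f\in\mathcal F$ and a core feature $x$, and let $\sigma=(\mathbb P_xf^2+1/H)^{1/2}$. Some $\omega\in\mathcal T$ satisfies $f^2/\sigma\le\omega\le2+f^2/\sigma$. Since $|f|\le1$, it has $\mathbb P_x\omega^2\le8+2\mathbb P_xf^4/\sigma^2\le10$. Hence (3) gives
$$\|x\|^2_{C_j^{-1}}\le b_j(x),\qquad x^\top\Gamma_j(f^2)x\le2\sigma\,b_j(x).\tag{5}$$
In the plain version, (5) holds with $\sigma=1$.

### A.2 The Exploration Phase

**Lemma A.1 (Potential lemma).** *For any sequence of extended policies and each step,*
$$B\sum_{j=1}^L\mathbb E_j\,G_j(x,\omega)\le22\,d\log(1+L).$$

*Proof.* Let $\Psi_j=\sum_{s'}\operatorname{tr}(M_j(s')^{-1}S_j(s'))$. Then $\Psi_1=0$ and $\Psi_j\ge0$.

By the definition of the core, the increment $D(s')=M_{j+1}(s')-M_j(s')$ satisfies $0\preceq D(s')\preceq\Lambda_0\preceq M_j(s')$. The inequality $(I+X)^{-1}\preceq I-X/2$ for $0\preceq X\preceq I$ then gives
$$M_{j+1}^{-1}\preceq M_j^{-1}-\tfrac12M_j^{-1}DM_j^{-1}.$$
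Also $M_{j+1}(s')\succeq C_j$, because weights in $\mathcal T$ are at least one. Apply the first bound to $S_j$ and the second to $S_{j+1}-S_j$:
$$\Psi_{j+1}\le\Psi_j-\tfrac B2\,\mathbb E_j[x^\top\Gamma_j(\omega)x]+B\,\mathbb E_j\big[\mathbb P_x\omega^2\,\|x\|^2_{C_j^{-1}}\big].$$
Since $\log\det(I+X)\ge\frac12\operatorname{tr}X$ for $0\preceq X\preceq I$, we also have
$$B\,\mathbb E_j\|x\|^2_{C_j^{-1}}\le2\log\frac{\det C_{j+1}}{\det C_j}.$$
Combining the two,
$$B\,\mathbb E_jG_j\le\Psi_j-\Psi_{j+1}+22\log\frac{\det C_{j+1}}{\det C_j}.$$
Sum over $j$ and use $C_{L+1}\preceq(1+L)\Lambda_0$. □

**Lemma A.2 (Sampling).** *Run each extended policy $i<j$ for $B'$ episodes. Define $C',M',S',\Gamma'$ by replacing each $\mathbb E_i$ in (2) by its empirical mean. There is a random $\zeta$ with $\mathbb E\zeta=O_*(L^{3/2}/\sqrt{B'})$ such that, for all $x$ and all $|f|\le1$,*
$$|x^\top(C'^{-1}-C_j^{-1})x|+|x^\top(\Gamma'(f)-\Gamma_j(f))x|\le\zeta|x|_0^2.$$

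*Proof.* Change coordinates so that $\Lambda_0=I$, and drop the index $j$. Each episode contributes a matrix of Frobenius norm at most $1/B'$ to $C'$ and to $M'(s')$. It contributes at most $R\nu(s')/B'$ to $S'(s')$. By independence,
$$\mathbb E\|C'-C\|,\ \ \mathbb E\|M'(s')-M(s')\|\le\sqrt{L/B'},\qquad \mathbb E\|S'(s')-S(s')\|\le R\nu(s')\sqrt{L/B'}.$$
All inverses have norm at most one, so $\|C'^{-1}-C^{-1}\|\le\|C'-C\|$ and
$$\|M'^{-1}S'M'^{-1}-M^{-1}SM^{-1}\|\le\|S'-S\|+2\|S\|\,\|M'-M\|.$$
Use $\|S(s')\|\le LR\nu(s')$ and sum over $s'$. □

**Lemma A.3 (Choice of design).** *Line 2 can be implemented with at most $n$ episodes so that, except with small constant probability,*
$$\sup_\pi\sum_h\mathbb E_\pi\,b_{j^*,h}(x_h)=O(dH\log n/n).\tag{6}$$

*Proof.* Let $\beta_j$ be the left side of (6) at round $j$. Since $S_j(s')\preceq R\nu(s')M_j(s')$, we have $0\le b_j\le(R^2d+11)/B$.

At round $j$, draw the sample of Lemma A.2. Estimate $C_j$ by $C'$, and estimate $\Gamma_j(\omega)$ by the following sum over core transitions:
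$$\frac B{B'}\sum_i\omega(s_i')\,\omega_i(s_i')^2\,M'(s_i')^{-1}x_ix_i^\top M'(s_i')^{-1}.$$
Given the features and weights at this step, the summands are independent and their sum has mean $\Gamma'(\omega)$. In the coordinates of Lemma A.2, each has norm at most $R^2/B'$. Hoeffding's inequality bounds the deviation by $O_*(\sqrt{L/B'})$ for all $\omega\in\mathcal T$.

Next, call Lemma C.1 afresh with parameter $N'$, obtaining matrices $\Lambda'$. Estimate every $\mathbb P_x\omega^2$ by ridge regression. By Lemma C.2, the resulting estimate $\widetilde G$ satisfies
$$\max_\omega|\widetilde G(x,\omega)-G_j(x,\omega)|\le O_*(1/B)\big(\zeta+\sqrt{L/B'}+\|x\|_{\Lambda'^{-1}}\big).\tag{7}$$

On the same data, run ridge value iteration with reward $\max_\omega\widetilde G$, clipping values to $[0,H(R^2d+11)/B]$. The target at step $h$ is independent of that step's next states. By Lemma C.2, the Bellman error relative to the reward $b_j$ also obeys (7).

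By Markov's inequality, $\zeta=O_*(L^{5/2}/\sqrt{B'})$ in all rounds and steps. Suitable choices $B'=O_*(L^7)$ and $N'=O_*(L^2)$ thus make the expected sum of (7) over steps at most $1/n$ under every policy.

Take the greedy policy, assign the weights that maximize $\widetilde G$, and let $v_j$ be the computed initial value. Lemma C.3 gives
$$|v_j-\beta_j|\le1/n,\qquad \sum_h\mathbb E_jG_{j,h}\ge\beta_j-4/n.$$
By Lemma A.1, $\beta_{j^*}\le22dH\log(1+L)/(BL)+6/n$. The total cost is $O_*(L^9)=O_*(n^{0.9})\le n$ episodes. □

Let $\widehat C,\widehat\Gamma$ be the empirical quantities of Lemma A.2 for the main transitions, so that $B'=B$ and $M'=\widehat M$. Write $b=b_{j^*}$ and $|x|=\|x\|_{\widehat C^{-1}}\le|x|_0$.

Here $\zeta=O_*(n^{10\gamma-1/2})$, so $\sup_\pi\mathbb E_\pi\sqrt\zeta\,|x|_0$ is negligible by (4). Equations (4)–(6) and Lemma A.2 give
$$\sup_\pi\mathbb E_\pi|x|=O_*(n^{-1/2}),\qquad x^\top\widehat\Gamma(f^2)x\le2\sigma b(x)+\zeta|x|_0^2\ \text{ on the core}.\tag{8}$$

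### A.3 The Planning Phase

Write $\mathcal E=\widehat\mu-\mu$.

**Lemma A.4 (Concentration).** *Condition on the design, and on all features and weights at one step. For fixed $x$, $|f|\le1$ and $\iota\ge1$, with probability at least $1-4e^{-\iota}$,*
$$|x^\top\mathcal Ef|\le\sqrt{2\iota\,x^\top\widehat\Gamma(f^2)x}+O_*(\iota n^{-\gamma/2})|x|.\tag{9}$$

*Proof.* Under this conditioning, the next states are independent with laws $x_i^\top\mu$. Therefore
$$\mathbb E\,\widehat\mu f=\sum_{s'}\widehat M(s')^{-1}\big(\widehat M(s')-\eta I\big)\mu(s')f(s').$$
Since $\widehat M(s')\succeq\widehat C\succeq\eta I$, we have $|x^\top\widehat M(s')^{-1}y|\le|x||y|$. The bias is thus at most $\sqrt\eta\,d\,|x|$.

A base summand is bounded by $\eta|x||x_i|_0$, and $\sum_i\eta^2|x_i|_0^2\le\eta d$. Hoeffding's inequality bounds the base deviation by $\sqrt{2\iota\eta d}\,|x|$.

A main summand is bounded by $R|x||x_i|\le|x|\sqrt{R/B}$. The second moments of the main summands add up to $x^\top\widehat\Gamma(f^2)x$. Bernstein's inequality completes the proof. □

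Both sides of (9) are $n^{O(1)}$-Lipschitz in $(x,f)$. By a net argument, (9) holds simultaneously for all steps, all $\|x\|_2\le1$ and all $f\in\mathcal F$, with $\iota_0=O(d\log n)$ and an extra additive $1/n$. We call this the *uniform bound*.

Summing over main transitions,
$$x^\top\widehat\Gamma(f^2)x\le R^2|x|^2\sum_i|x_i|^2\,\mathbb P_{x_i}f^2.$$
We bound the last sum in two ways. First, $\sum_i|x_i|^2\le d$. Second, $|x_i|^2\le1/(BR)$, and $\sum_ix_i$ is within $O_*(\sqrt n)$ of its mean by Chebyshev's inequality, so that
$$\sum_i\mathbb P_{x_i}f^2\le n\sup_\pi\mathbb E_\pi f(s_{h+1})^2+O_*(\sqrt n).$$
The uniform bound therefore gives, for all $f\in\mathcal F$,
$$|x^\top\mathcal Ef|\le O_*(|x|)+1/n,\tag{10}$$
$$|x^\top\mathcal Ef|\le O_*(|x|)\Big(\sqrt{L\big(\sup_\pi\mathbb E_\pi f(s_{h+1})^2+n^{-1/2}\big)}+n^{-\gamma/2}\Big)+1/n.\tag{11}$$

### A.4 Proof of Theorem 4.1

Put $\widehat c=\operatorname{clip}(x^\top\widehat\mu\widehat V_{h+1})$ and $c^*=\mathbb P_xV^*_{h+1}$. Since $x^\top\mu1=1$, the Bellman error of Algorithm 2 before clipping is
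$$\xi_h=x^\top\mathcal E(\widehat V_{h+1}-\widehat c).$$
Let $\mathrm{Err}=\sup_\pi\sum_h\mathbb E_\pi|\xi_h|$.

**A first bound.** By (8) and (10), $\mathrm{Err}=O_*(n^{-1/2})$. Also $|\widehat c-c^*|\le|x^\top\mathcal E\widehat V_{h+1}|+\mathbb P_x|\widehat V_{h+1}-V^*_{h+1}|$. Lemma C.3 therefore yields
$$\sup_\pi\mathbb E_\pi|\widehat V_h-V_h^*|=O_*(n^{-1/2}),\qquad \sup_\pi\mathbb E_\pi|\widehat c-c^*|=O_*(n^{-1/2}).\tag{12}$$

**Decomposition.** Write
$$\xi_h=x^\top\mathcal E(V^*_{h+1}-c^*)+x^\top\mathcal E(\widehat V_{h+1}-V^*_{h+1})-(\widehat c-c^*)\,x^\top\mathcal E1.$$
Under every policy, the second term has negligible expected magnitude by (8), (11) and (12). So does the third, by (4), (10), (12) and Cauchy–Schwarz. Off the core, the first term is negligible by (4) and (10).

**The leading term.** Under (U), apply the uniform bound with $\iota=\iota_0$. None of the events used so far depends on the reward.

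Under (F), the function $V^*_{h+1}-c^*$ is fixed for each $(s,a)$. Apply Lemma A.4 with $\iota=\log(An^2)$. Call a state *bad* if (9) fails for one of its actions. Each state is bad with probability at most $4/n^2$. By Markov's inequality, with probability $1-O_*(1/n)$ the bad states have $\nu_{h-1}$-mass at most $1/n$ for every $h$. Their contribution is then negligible under every policy, by (4), (10) and Cauchy–Schwarz.

In both cases, (8) and (9) give
$$\mathrm{Err}\le\sup_\pi\sum_h\mathbb E_\pi\sqrt{4\iota\,\sigma(x_h)\,b(x_h)}+O_*(n^{-1/2-\gamma/2}),$$
where $\sigma(x)^2=\operatorname{Var}_{\mathbb P_x}(V^*_{h+1})+1/H$. Lemma C.4 implies $\sum_h\mathbb E_\pi\sigma(x_h)\le\sqrt{2H}$. By (6) and Cauchy–Schwarz,
$$\mathrm{Err}=O\Big(\sqrt{\iota\,dH^{3/2}\log n/n}\Big).$$
In the plain version $\sigma=1$, and $H^{3/2}$ becomes $H^2$.

By Lemma C.3, the returned policy is $2H\cdot\mathrm{Err}$-optimal in the original units. At most $3n$ episodes are used. Solving for $n$ proves the sample bounds, and Appendix D gives efficiency. □

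## B PROOF OF LOWER BOUND (THEOREM 6.1)

### B.1 Hard MDP Instance

Take $k$ and $\chi$ from Assumption 3.2 with $s=4c+5$, and use seed length $H$. Set
$$m=\lfloor H/5\rfloor,\quad H'=\lfloor H/2\rfloor,\quad q=\lceil m^{1/3}\rceil,\quad D=q^3,\quad W=\lfloor d/18\rfloor,$$
$$g=\frac1{16k},\qquad\rho_0=\frac1{4m},\qquad\Delta=\frac{32\epsilon}{gmH'}.$$
Let $J=1$ under (F), and $J=W$ under (U). For large $H$ and small $c_0$, we have $m\le D\le2m$, $W>2m^2D^3$ and $\Delta\le\rho_0$.

The *nodes* are the elements of $\mathbb Z_W$. Each *direction* $v\in[D]$ has a displacement $a(v)=v+mDv^2$ and a point $u_v$, where $v\mapsto u_v$ enumerates the grid $\frac1{2q}[q]^3$. The *labels* are $\pm1,\dots,\pm J$.

The secret parameters are a key $\kappa\in\{0,1\}^H$, a node $p_1$, a direction $v^*$ and signs $\vartheta\in\{\pm1\}^{m\times J}$. Extend the signs by $\vartheta_{t,-j}=-\vartheta_{t,j}$. The *path* is $p_t=p_1+(t-1)a(v^*)$ for $t\le m+1$. Put
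$$\bar\rho(v)=\rho_0+\tfrac14\|u_v-u_{v^*}\|_2^2.$$

At step 1 the agent chooses any node. Stage $t\in[m]$ occupies steps $2t$ and $2t+1$.

**Step $2t$.** At node $p$, the agent plays $(v,\sigma)\in[D]\times\{\pm1\}$. With probability $1/2$ it enters a transit state, which takes it to node $p+a(v)$ at the following step. Otherwise its next state is a *ticket* $(p,\ell,e,b)$. Here $\ell$ is a uniform label, $e$ is a uniform ordered $k$-tuple of distinct indices in $[H]$, and
$$b=\chi(\kappa_e)\oplus z,\qquad z\sim\operatorname{Bernoulli}\Big(\mathbf 1\{p=p_t\}\big(\bar\rho(v)+\sigma\Delta\vartheta_{t,\ell}\big)\Big).$$
The ticket *wins* if $z=1$. The Bernoulli parameter lies in $[0,1/4]$.

**Step $2t+1$.** An agent holding a ticket may move to node $p+a(v')$ for any direction $v'$. It may instead *claim* the ticket with any $\alpha\in\{0,1\}^k$ satisfying $\chi(\alpha)\ne b$. A claim leads to an absorbing state, called a *token*. With probability $1/2$ this is the label token $\ell$. Otherwise it is the token $(e_i,\alpha_i)$ for a uniform $i\in[k]$.

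After stage $m$, an agent that has not claimed reaches a terminal copy of its node $p$, and then enters the node token $p$. We duplicate actions so that every state has $W$ of them.

**Lemma B.1 (No return).** *An agent that moves from $p_t$ at stage $t$ in a direction other than $v^*$ never meets the path again.*

*Proof.* Suppose $\sum_{i\le j}a(v_i)\equiv j\,a(v^*)\pmod W$ with $j\le m$. Both sides lie in $[0,W)$, so they are equal as integers. Thus $\sum_i(v_i-v^*)$ is a multiple of $mD$. Its magnitude is less than $mD$, so it is zero. It follows that $\sum_i(v_i^2-v^{*2})=0$, and hence $\sum_i(v_i-v^*)^2=0$. □

**Lemma B.2 (Linearity).** *These MDPs satisfy Definition 3.1 with one efficiently computable feature map, which does not depend on the secret parameters.*

*Proof.* Use one coordinate for each destination node and one for each transit state. Use two for each token, one for entering it and one for staying there. In these coordinates, the feature lists the corresponding transition probabilities. There are at most $4W+4H+4J\le12W$ such coordinates, and their measures are point masses.

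Add six coordinates for each node. When $(v,\sigma)$ is played at node $p$, the six coordinates of $p$ equal $\frac14(1,u_v,\|u_v\|_2^2,\sigma)$. Ticket probabilities are linear in this vector. At steps other than $2,4,\dots,2m$, use the ticket law with $z=0$. All features have norm at most one, and the dimension is at most $18W\le d$.

The measure attached to each node's constant coordinate has mass 2. The other five measures vanish unless $p=p_t$. In that case their total variation norms are the three entries of $2u_{v^*}$, then $1$, then $4\Delta$. The squared norms of all coordinates therefore sum to at most $12W+4W+5\le d$. □

### B.2 Rewards

Let $y\in\{0,\pm1\}^{m\times J}$, extended by $y_{t,-j}=-y_{t,j}$. Assign each token a *worth*:

- the token $(i,\beta)$ is worth $\mathbf 1\{\kappa_i=\beta\}$;
- the label token $\ell$, entered at stage $t$, is worth $\frac12+2gy_{t,\ell}$;
- the node token $p$ is worth $(\frac34-4g)\mathbf 1\{p=p_{m+1}\}$.

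Under (U), the reward $r^y$ pays $H'$ times the expected worth at the action that enters a token. Under (F), we use only $y_{t,1}\equiv1$. Worth then does not depend on $t$, and the reward pays it at each of the last $H'$ steps.

In both cases the reward is linear and admissible, and the expected return is $H'$ times the expected worth. The reward used for (F) does not depend on $\vartheta$.

A winning ticket can be claimed with $\alpha=\kappa_e$, so its best expected worth is $\frac34+gy_{t,\ell}$. For a losing ticket, every permitted $\alpha$ differs from $\kappa_e$. Its expected worth is thus at most $\frac34-\frac1{2k}+g=\frac34-7g$.

**Lemma B.3 (Separation).** *Fix $\kappa,p_1,v^*$. If $\vartheta$ and $\vartheta'$ differ in more than $mJ/4$ entries, then for one of these rewards no policy is $\epsilon$-optimal in both MDPs. The policy may be randomized and history dependent.*

*Proof.* Let $n_t$ be the number of disagreements in row $t$. Under (U), take $y=(\vartheta-\vartheta')/2$. Under (F), take the single reward above. Whenever $n_t>0$, the inner products $\langle\vartheta_t,y_t\rangle$ and $\langle\vartheta'_t,y_t\rangle$ in $\mathbb R^J$ have opposite signs and magnitude $n_t$.

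*A bound on the value.* In the MDP with signs $\vartheta$, set $U_{m+1}=\frac34-4g$ and
$$U_t=U_{t+1}+\frac{\rho_0}2\Big(\frac34-U_{t+1}\Big)+\frac{\Delta g}{2J}|\langle\vartheta_t,y_t\rangle|.$$
By induction, each increment lies in $[\rho_0g,3\rho_0g]$, and $U_t\in[\frac34-4g,\frac34-3g]$. Expected worth $U_1$ is attained by following the path, choosing the better sign, and claiming exactly the winning tickets.

Now take any policy. Before stage $t$, define $X_t$ as follows.

- If the agent has claimed a winning ticket, $X_t$ is the expected worth of that claim.
- Otherwise, if it has claimed a losing ticket, or has visited the path and left it, call it *out*. Set $X_t=\frac34-7g+(m+1-t)\Delta g$, which is at most $U_t-2g$.
- In all other cases, $X_t=U_t$.

By Lemma B.1, an agent that is out stays out. The final expected worth is at most $\mathbb EX_{m+1}$.

Let $\mathcal H_t$ be the history through the action at step $2t$, and put $\delta_t^\vartheta=X_t-\mathbb E_\vartheta[X_{t+1}\mid\mathcal H_t]$. This is zero after a winning claim. There are four other cases.

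1. If the agent is out, then $\delta_t^\vartheta=\Delta g$.
2. If it has not yet met the path, then $\delta_t^\vartheta\ge U_t-U_{t+1}\ge\Delta g$.
3. If it is on the path and plays $v\ne v^*$, then $\delta_t^\vartheta\ge3g/8\ge\Delta g$, because
$$\mathbb E_\vartheta[X_{t+1}\mid\mathcal H_t]\le\tfrac12(U_{t+1}-2g)+\tfrac12\big(U_{t+1}+\tfrac14\cdot5g\big).$$
4. If it is on the path and plays $(v^*,\sigma)$, averaging over the labels $\pm j$ gives
$$\delta_t^\vartheta\ge\frac{\Delta g}{2J}\big(|\langle\vartheta_t,y_t\rangle|-\sigma\langle\vartheta_t,y_t\rangle\big).$$

All these quantities are nonnegative, and the policy's sub-optimality is at least $H'\,\mathbb E_\vartheta\sum_t\delta_t^\vartheta$. On every history without a winning ticket,
$$\delta_t^\vartheta+\delta_t^{\vartheta'}\ge\Delta g\,n_t/J.$$

*A common reference law.* Compare both MDPs with the one obtained by setting $\vartheta=0$. In either MDP, a history without a winning ticket has at least $(1-2\Delta)^m\ge\frac12$ times its reference probability.

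In the reference MDP, each play of $v\ne v^*$ on the path ejects the agent with probability $1/2$. There are thus at most two such plays in expectation, and each yields a win with probability at most $1/8$. Plays of $v^*$ yield a win with total probability at most $m\rho_0/2=1/8$. So no ticket wins with probability at least $1/2$.

The two sub-optimality gaps therefore sum to at least
$$\frac{H'\Delta g}{4J}\sum_tn_t>\frac{H'\Delta gm}{16}=2\epsilon.\qquad\square$$

### B.3 An Efficient Explorer Collects Little Information

Draw all secret parameters independently and uniformly. Let $\mathcal I$ be the sum of $1/\bar\rho(v)$ over all exploration plays $(v,\sigma)$ made on the path, that is, at node $p_t$ in stage $t$. Set $\mathcal I_0=4200Km/W$.

**Lemma B.4.** *If the explorer is efficient and $Km\le H^{4c+5}$, then $\Pr(\mathcal I>\mathcal I_0)\le\frac13+\frac1{10}+o(1)$.*

*Proof.* We build a distinguisher. Given pairs $(e_i,b_i)$, it samples $p_1,v^*,\vartheta$ and simulates exploration. For the $i$-th ticket it draws $\ell$ and $z$ as prescribed, and presents $(p,\ell,e_i,b_i\oplus z)$. It accepts if $\mathcal I>\mathcal I_0$. This takes polynomial time and does not require $\kappa$. If the pairs are pseudorandom, the simulation has the law of the true experiment.

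If the $b_i$ are uniform, the explorer's entire view is independent of $(p_1,v^*)$. For each $t$, the pair $(p_t,v^*)$ is uniform on $\mathbb Z_W\times[D]$.

Fix a direction $v$. At most $26j^2$ grid points lie at supremum distance $j/(2q)$ from $u_v$. If $u_{v^*}$ is one of them, then $\bar\rho(v)\ge j^2/(16q^2)$. Hence
$$\mathbb E_{v^*}\frac1{\bar\rho(v)}\le\frac1D\Big(4m+\sum_{j=1}^q26j^2\cdot\frac{16q^2}{j^2}\Big)\le420.$$
Thus $\mathbb E\mathcal I\le420Km/W$, and the distinguisher accepts with probability at most $1/10$. Assumption 3.2 gives the claim. The $o(1)$ term accounts for sampling with finitely many random bits. □

### B.4 Proof of Theorem 6.1

Suppose $K$ is at most the bound in the theorem. For $c_0$ small enough in terms of $k$,
$$Km\le H^{4c+5},\qquad K\le\frac{WJ}{420000\,\Delta^2}.\tag{13}$$

Condition on $\kappa,p_1,v^*$. From the transcript and the algorithm's random bits, define $\widehat\vartheta$ as follows. It is the first sign array in whose MDP the planner's answers are $\epsilon$-optimal for all rewards of Section B.2. If none exists, it is a fixed default. This decoder need not be efficient. By Lemma B.3, whenever the algorithm succeeds, $\widehat\vartheta$ differs from $\vartheta$ in at most $mJ/4$ entries.

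Stop exploration just before any play that would make $\mathcal I$ exceed $\mathcal I_0$, and use the default $\widehat\vartheta$ in that case. Let $P$ be the joint law of $\vartheta$, the algorithm's random bits and the stopped transcript. Let $Q$ be the same law when the transcript is generated with zero signs, independently of $\vartheta$.

Only plays on the path contribute to the relative entropy. Each contributes at most
$$\frac12\cdot\frac{\Delta^2}{\bar\rho(v)(1-\bar\rho(v))}\le\frac{\Delta^2}{\bar\rho(v)}.$$
By the chain rule and (13), $\mathrm{KL}(P\|Q)\le\Delta^2\mathcal I_0\le mJ/100$.

Let $E$ be the event that $\widehat\vartheta$ has at most $mJ/4$ errors. Hoeffding's inequality gives $Q(E)\le e^{-mJ/8}$. By data processing,
$$P(E)\le\frac{\mathrm{KL}(P\|Q)+\log2}{mJ/8}\le0.08+o(1).$$

Success in the original experiment implies either $\mathcal I>\mathcal I_0$ or the event $E$ in the stopped experiment. By Lemma B.4, the average success probability is at most
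$$\tfrac13+0.1+0.08+o(1)<\tfrac23.$$
Some instance therefore violates the guarantee. □

## C AUXILIARY LEMMAS

**Lemma C.1 (Coverage).** *With $N\cdot\operatorname{poly}(d,H,\log(N/\delta))$ episodes, one can collect transitions $(x_i,s_i')$ for each step such that, with probability $1-\delta$, each matrix $\Lambda=I+\sum_ix_ix_i^\top$ satisfies*
$$\sup_\pi\mathbb E_\pi\|x_h\|^2_{\Lambda^{-1}}\le1/N.$$
*Given all the features, the next states are independent with laws $\mathbb P_{x_i}$. The running time is polynomial in $A$, $d$, $H$ and the number of episodes.*

*Proof.* We use the guarantee for the efficient procedure CoverTraj of Wagenmaker et al. (2022, Section 5). Its inputs are a step $h$ and tolerances $0<t_1\le\dots\le t_l\le1$. It uses
$$\sum_{i\le l}2^it_i^{-1}\cdot\operatorname{poly}\big(d,H,l,\log(1/(t_1\delta))\big)$$
episodes. With probability $1-\delta$, it partitions the unit ball into sets $\mathcal X_1,\dots,\mathcal X_{l+1}$ with two properties. No policy reaches $\mathcal X_i$ at step $h$ with probability above $2^{1-i}$. For $i\le l$, every $x\in\mathcal X_i$ has $\|x\|^2_{\Lambda^{-1}}\le t_i$.

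Take $t_i=2^{i-l}$. Since $\Lambda\succeq I$, the expectation in the lemma is at most $(2l+1)2^{-l}$. Choose the least $l$ that makes this at most $1/N$.

Use separate episodes for each $h$. Run the procedure on the MDP truncated at step $h$, showing it a fixed dummy state in place of $s_{h+1}$. The true next states then influence no decision, which gives the stated independence. □

**Lemma C.2 (Ridge regression).** *For these data and a fixed $|f|\le1$, with probability $1-\delta$, every feature $x$ satisfies*
$$\Big|x^\top\Lambda^{-1}\sum_ix_if(s_i')-\mathbb P_xf\Big|\le O\big(\sqrt{d\log(2d/\delta)}\big)\|x\|_{\Lambda^{-1}}.$$

*Proof.* Apply Hoeffding's inequality to each coordinate of $\Lambda^{-1/2}\sum_ix_i(f(s_i')-\mathbb P_{x_i}f)$. The ridge bias is at most $\|\mu f\|_2\|x\|_{\Lambda^{-1}}\le\sqrt d\,\|x\|_{\Lambda^{-1}}$. □

**Lemma C.3 (Approximate value iteration).** *Let $r\ge0$ be any reward with $Q^*\le T$. Let $\widehat Q_h$ be the projection of $r_h+\mathbb P_h\widehat V_{h+1}+\xi_h$ onto $[0,T]$, where $\widehat V_h=\max_a\widehat Q_h$ and $\widehat V_{H+1}=0$. Put $\mathrm{Err}=\sup_\pi\sum_h\mathbb E_\pi|\xi_h|$. Then $\sup_\pi\mathbb E_\pi|\widehat V_h-V_h^*|\le\mathrm{Err}$ for every $h$, and the greedy policy is $2\,\mathrm{Err}$-optimal.*

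*Proof.* Projection is a contraction, so
$$|\widehat Q_h-Q_h^*|\le|\xi_h|+\mathbb P_h|\widehat V_{h+1}-V^*_{h+1}|.$$
Thus $|\widehat V_h-V_h^*|$ is at most the optimal value for the reward $|\xi|$, which proves the first claim. Also $\widehat Q_h\le r_h+\mathbb P_h\widehat V_{h+1}+|\xi_h|$. Unrolling this along the greedy policy shows that its return is at least $\widehat V_1(s_1)-\mathrm{Err}$. □

**Lemma C.4 (Total variance under any policy).** *If $r\ge0$ and $V^*\le1$, then every policy $\pi$ satisfies*
$$\sum_h\mathbb E_\pi\operatorname{Var}_{\mathbb P_{x_h}}(V^*_{h+1})\le1.$$

*Proof.* Since $0\le\mathbb P_xV^*_{h+1}\le V_h^*(s)\le1$,
$$\operatorname{Var}_{\mathbb P_x}(V^*_{h+1})\le\mathbb P_x(V^*_{h+1})^2-V_h^*(s)^2+2\big(V_h^*(s)-\mathbb P_xV^*_{h+1}\big).$$
The expected sum of the right side telescopes to $2V_1^*(s_1)-V_1^*(s_1)^2\le1$. □

## D COMPUTATIONAL TRACTABILITY

In the plain version, $\widehat M(s')=\widehat C$ does not depend on $s'$, so (1) is weighted ridge regression. Each of the $L$ rounds makes one call to Lemma C.1, forms a constant number of $d\times d$ matrices per step, and runs value iteration on observed states. Planning is one further pass of value iteration. The running time is polynomial in $d,H,A,n$ and does not depend on the number of states.

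The only exponential operation in the full version is the maximization over $\mathcal T$ in (3). Under Assumption 3.2, Theorem 6.1 shows that no polynomial-time substitute can preserve its sample complexity.
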